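# A hierarchical search that lists all the states of the pure spherical p-spin glass in optimal exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian pure spherical $p$-spin model, $p\ge3$, has $e^{N\Sigma_\infty+o(N)}$ states (local optima), where $\Sigma_\infty=\frac12\log(p-1)-\frac{p-2}p$. Baviera and Virasoro described a hierarchy hidden among these states and found it hard to exploit in a search. We construct a different hierarchy, made of nested sections of the sphere, that can be searched. For every $\varepsilon>0$, a randomised algorithm lists all the states in $e^{N(\Sigma_\infty+\varepsilon)}$ operations on real numbers, with exponentially small failure probability. The size of the output shows that this exponent is optimal. The same method lists all stationary points in $(p-1)^{N/2}e^{\varepsilon N}$ operations, essentially the square root of the number of complex solutions. For $p=3$ and large $N$, all states are listed in $1.0134^N$ operations, and a list containing the exact ground state is produced in $1.0128^N$. We do not claim that the last exponent is optimal.

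## 1 Introduction

Baviera and Virasoro [1] used ultrametrically constrained real replicas to argue that the states of the spherical $p$-spin glass are grouped in a hidden tree of clusters. One of their motivations was the design of a hierarchical search, and on this point their conclusion was negative. All the clusters at the relevant level must be visited, and they did not expect gradient descent to suffice inside a cluster.

How efficient can a hierarchical search be? Visiting all the states costs at least their number. We show that, on the exponential scale, it need not cost more. The same is true for saddles.

The stationary points were counted by Crisanti and Sommers [2], and rigorously by Auffinger, Ben Arous and Černý [3] and Subag [4]. These counts do not locate the points. Subag's algorithm [5] reaches the threshold energy in polynomial time, and for even $p$ no Lipschitz algorithm goes further [6]. Exhaustive computations such as [7] use complex homotopy continuation, which follows at least $((p-1)^N-1)/(p-2)$ paths, one for each complex solution [8]. For $p=3$ this means about $2^N$ paths for about $1.0133^N$ states. We know of no earlier algorithm whose proved exponent is that of the real count.

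Our hierarchy follows the spirit of the cavity method [9]. We restrict the Hamiltonian to a random flag of subspaces and restore one dimension at a time, keeping a list of approximate stationary points. The danger is that a state may appear far from everything in the list. We exclude this by following an arbitrary stationary point downwards through the flag. The only force that could dislodge it is the gradient of a spectral statistic of the Hessian, and such statistics are nearly constant on the whole sphere. The argument does not assume that the point is typical, which is why it reaches every state.

Several ingredients come from earlier work. Uniform control of the Hessian, and motion along its spectral subspaces, are from [5]. Random steps whose covariance is a function of the Hessian appear in [10]. Huang and Sellke [11] showed that annealed complexity controls approximate stationary points, and derived algorithmic consequences for topologically trivial landscapes. We remove duplicates by locality-sensitive hashing [12].

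Section 2 states the results and describes the search. Section 3 follows a stationary point through the sections. Section 4 bounds the lists and completes the proof. Section 5 discusses what remains open.

## 2 The proposal: a search through nested sections

Fix $p\ge3$ and let
$$H(x)=N^{-1/2}\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},$$
with independent standard Gaussian $J$'s. We study $H$ on the unit sphere. We reverse the physicists' sign, so that states are local maxima and the ground state is the global maximum.

For a homogeneous polynomial $G$ of degree $p$ and a unit vector $x$, let $W(x)$ be the compression of $\nabla^2G(x)$ to $x^\perp$. The gradient and Hessian on the sphere are
$$w(x)=\nabla G(x)-pG(x)x,\qquad A(x)=W(x)-pG(x).$$
For the Gaussian model in dimension $n$ and fixed $x$, the variables $G(x),w(x),W(x)$ are independent. The first has variance $1/n$, and the second has covariance $(p/n)I$ on $x^\perp$. The third is a GOE matrix whose spectrum tends to the semicircle law $\mu$ on $[-2L,2L]$, where $L=\sqrt{p(p-1)}$.

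The threshold energy is $E_\infty=2L/p$, and the complexity is
$$\Sigma(e)=\tfrac12-\tfrac12\log p-\tfrac12e^2+\Omega(e),\qquad \Omega(e)=\int\log|\lambda-pe|\,d\mu(\lambda).\tag{1}$$
For $e\ge E_\infty$ define $\theta(e)\in(0,1]$ by $pe=L(\theta+1/\theta)$, and put $Y=\theta^2/(p-1)$. Then
$$\Sigma(e)=\begin{cases}\frac12\log(p-1)-\frac{p-2}{4(p-1)}e^2,&|e|\le E_\infty,\\[1mm] -\frac12\Big(1-Y+\log Y+\frac{(1-Y)^2}{pY}\Big),&e\ge E_\infty.\end{cases}\tag{2}$$
The second line is the function that counts both clusters and states in [1]. The function $\Sigma$ is even and decreases on $[0,\infty)$. It equals $\Sigma_\infty$ at $E_\infty$, where $Y=Y_\infty=1/(p-1)$. Its positive zero $E_0$ is the limit of $\max H$ [3].

### 2.1 The cost of revealing every state

To *list* a set of stationary points means to output exactly one vector for each of them, together with its index. That vector must lie within $e^{-N^2}$ of the point, and Newton's method must converge from it to the point.

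We count operations on real numbers, including comparisons, rounding and Gaussian draws. Diagonalising a symmetric matrix is charged a polynomial cost. Probabilities refer to the couplings and the algorithm together.

Put $\kappa(E)=\Sigma(E)$ for $0\le E\le E_\infty$. For $E>E_\infty$ put
$$\kappa(E)=s(E)\,\Sigma_\infty,\qquad s(E)=\left[\frac{Y(1-Y)^{p-2}}{Y_\infty(1-Y_\infty)^{p-2}}\right]^{1/(p-1)}<1,\quad Y=Y(E).\tag{3}$$

**Theorem 1.** *Let $p\ge3$, $0\le E<E_0$ and $\varepsilon>0$.*

*(a) There are $c>0$ and a randomised algorithm that, for large $N$, uses at most $e^{N(\kappa(E)+\varepsilon)}$ operations and lists all stationary points with $H\ge E$ with probability at least $1-e^{-cN}$.*

*(b) If $E\le E_\infty$, statement (a) is false with $\kappa(E)-\varepsilon$ in place of $\kappa(E)+\varepsilon$.*

**Corollary.** *For every $\varepsilon>0$ and large $N$, the following tasks can be carried out with exponentially small failure probability.*

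1. *Listing all states, in $e^{N(\Sigma_\infty+\varepsilon)}$ operations. Any algorithm limited to $e^{N(\Sigma_\infty-\varepsilon)}$ operations fails at this task with probability tending to one.*
2. *Listing all stationary points, in $(p-1)^{N/2}e^{\varepsilon N}$ operations.*
3. *Producing a list that contains the ground state, in $e^{N(s(E_0)\Sigma_\infty+\varepsilon)}$ operations.*

### 2.2 Chains of approximate stationary points

Let $V_1\subset\dots\subset V_N=\mathbb R^N$ be a uniformly random flag, independent of $H$, with $\dim V_n=n$. Put
$$G_n=\sqrt{N/n}\;H|_{V_n},\qquad t_n=\log(N/n).$$
Given the flag, $G_n$ is the Gaussian model in dimension $n$.

Call a homogeneous polynomial $G$ of degree $p$ *$\nu$-regular* if it satisfies two conditions.

- **(R1)** On the ball of radius 2, $G$ and its derivatives of order at most four have operator norm at most $K$. The constant $K=K(p)$ is fixed in Lemma 1.
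- **(R2)** At every unit $x$, the empirical spectral distribution of $\nabla^2G(x)$ is within $\nu$ of $\mu$ in Wasserstein-1 distance.

We define a flow $\Phi_t$ on energies. For $0\le e\le E_\infty$, let $\Phi_t(e)=e$. For $e>E_\infty$, follow
$$\dot e=\tfrac12\big(e-L/\theta(e)\big)=-\frac{L}{2p}\,\frac{p-1-\theta^2}{\theta}\tag{4}$$
until $E_\infty$ is reached, and then stay there. The map $\Phi_t$ is continuous and nondecreasing.

**Theorem 2.** *Fix $s_0\in(0,1)$ and $\eta>0$, and let $n_0=\lceil s_0N\rceil$. The following holds for all sufficiently small $\nu$ and then all large $N$. Let $H$ be any deterministic $\nu$-regular polynomial, and let $x$ be any stationary point with $H(x)\ge0$.*

*With probability at least $1/2$ over the flag, either some $G_n$ with $n\ge n_0$ is not $\nu$-regular, or there is a chain of unit vectors $x_n\in V_n$, $n_0\le n\le N$, with $x_N=x$ and*
$$|x_n-x_{n-1}|\le\eta\ \ (n>n_0),\qquad |w_n(x_n)|\le\eta,\qquad |G_n(x_n)-\Phi_{t_n}(H(x))|\le\eta.$$
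*Here $w_n$ is the spherical gradient of $G_n$.*

### 2.3 The search

The algorithm has one small parameter $\gamma$. Put
$$r_0=\gamma^5,\qquad n_0=\lceil\gamma N\rceil,\qquad k=\big\lceil N/\sqrt{\log(1/\gamma)}\big\rceil,$$
and write $\psi_z(\xi)=(z+\xi)/|z+\xi|$ for $\xi\perp z$.

A *round* $(n,r)$ transforms a list of unit vectors of $V_n$ in three steps. In these steps $w$ and $A$ refer to $G_n$.

1. **Branch.** For each $z$ in the list, let $\Pi$ be the spectral projector of $A(z)$ on $[-\gamma,\gamma]$. Take the Newton step in the remaining directions, $\xi_0=-A(z)^{-1}(1-\Pi)w(z)$. Form the candidates $\psi_z(\xi_0+\xi_1)$, where $\xi_1$ runs over a $\gamma^3r$-net of the ball of radius $2r$ in the range of $\Pi$.
2. **Select.** Keep the candidates with $|w|\le2\gamma^4r$ and $G_n\ge\Phi_{t_n}(E)-\gamma$.
3. **Thin.** Draw a fresh standard Gaussian $k\times N$ matrix $\Gamma$. Tile $\mathbb R^k$ by cubes of side $\gamma r$, sort the candidates by the cube containing their image under $\Gamma$, and keep one per occupied cube.

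A *pass* draws a flag and starts from an $r_0/2$-net of the unit sphere of $V_{n_0}$. It performs the rounds $(n,r_0)$ for $n=n_0+1,\dots,N$, and then the rounds $(N,2^{-j}r_0)$ for $j=1,\dots,6N^2$.

The search consists of $N^2$ independent passes, followed by a cleaning step described in Section 4. It stops if it exceeds its budget of operations. All nets are taken from cubic grids.

## 3 Calculations for the spherical p-spin glass

**Lemma 1.** *There is $K=K(p)$ such that, for every $\nu>0$ and large $n$, the Gaussian model in dimension $n$ is $\nu$-regular with probability at least $1-e^{-n}$.*

*Proof.* The form $n^{-1/2}\langle J,u_1\otimes\dots\otimes u_p\rangle$ has variance $1/n$ on unit vectors. Its norm is at most twice its maximum over a product of $1/(2p)$-nets. A union bound gives (R1) with probability $1-e^{-2n}$ when $K$ is large.

At fixed $x$, the distance in (R2) has mean tending to zero, by Wigner's theorem and interlacing. By the Hoffman–Wielandt inequality it is a $C/n$-Lipschitz function of $J$. It therefore exceeds $\nu/2$ with probability at most $e^{-c\nu^2n^2}$. Take a union bound over a $\nu/(2K)$-net of the sphere, and extend to all $x$ using (R1). ∎

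In the rest of this section, $o(1)$ tends to zero as $n\to\infty$ and then $\nu\to0$, uniformly over $\nu$-regular $G$ and unit $x$. Constants may depend on $p$ and on the one-variable polynomials that have been fixed.

The next lemma shows that the force mentioned in the introduction vanishes.

**Lemma 2.** *Let $g$ be a polynomial and let $G$ be $\nu$-regular. For every unit $h\perp x$,*
$$\frac1n\operatorname{tr}_{x^\perp}\big[g(W(x))\,\nabla^3G(x)[h,\cdot,\cdot]\big]=o(1).$$

*Proof.* Let $Q$ be a primitive of $g$ and put
$$\phi(\alpha)=\frac1n\operatorname{tr}Q\big(\nabla^2G(x\cos\alpha+h\sin\alpha)\big).$$
By (R2), $\phi$ stays within $C\nu$ of the constant $\int Q\,d\mu$. By (R1), $|\phi''|\le C$. Taylor's formula at $\alpha=\sqrt\nu$ gives $|\phi'(0)|\le C\sqrt\nu$.

Now $\phi'(0)=n^{-1}\operatorname{tr}[g(\nabla^2G(x))\nabla^3G(x)[h,\cdot,\cdot]]$. Replacing $g(\nabla^2G)$ by $g(W)\oplus0$ is a perturbation of bounded rank and norm, so it changes this quantity by $O(1/n)$. ∎

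### 3.1 Removing one dimension

For $f\in L^2(\mu)$ with $\int f\,d\mu=1$, define
$$b(f,e)=\frac12\Big[e+\int(\lambda-pe)f^2\,d\mu\Big],\qquad \rho(f,e)=\operatorname{Var}_\mu\big((\lambda-pe)f\big).\tag{5}$$

**Lemma 3.** *Fix a polynomial $f$ with $\int f\,d\mu=1$. Let $G$ be $\nu$-regular on a space $V$ of dimension $n$, and let $x$ be a unit vector with energy $e$ and spherical gradient $w$. Let $V'$ be a uniformly random hyperplane of $V$, and put $G'=\sqrt{n/(n-1)}\,G|_{V'}$.*

*One can choose a unit vector $x'\in V'$ whose energy $e'$ and spherical gradient $w'$ for $G'$ satisfy*
$$\mathbb E(e'-e)=\frac{b(f,e)+o(1)}n,\qquad \mathbb E(e'-e)^2=O(n^{-2}),\tag{6}$$
$$(n-1)\,\mathbb E|w'|^2\le n|w|^2+\rho(f,e)+o(1).\tag{7}$$
*Moreover, $|x'-x|=O(n^{-1/4})$ outside an event of probability $O(e^{-c\sqrt n})$.*

*Proof.* Write the unit normal of $V'$ as $u=ax+\sqrt{1-a^2}\,v$. Here $v$ is uniform on the unit sphere of $x^\perp$. The variable $a$ is symmetric and independent of $v$, with $\mathbb Ea^2=1/n$ and $\mathbb Ea^4=O(n^{-2})$.

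Put $F=f(W(x))$ and $D=\langle v,Fv\rangle$. For any deterministic matrix $M$ of bounded norm, $\langle v,Mv\rangle$ concentrates exponentially at $\operatorname{tr}M/(n-1)$. In particular $D$ concentrates at $1+o(1)$.

Let $\mathcal G$ be the event $\{|a|\le n^{-1/4},\ D\ge1/2\}$. Its complement has probability $O(e^{-c\sqrt n})$. On the complement choose $x'$ arbitrarily. By (R1), this contributes negligibly to (6) and (7). On $\mathcal G$ set
$$\Delta=-\frac{a}{D\sqrt{1-a^2}}\,Fv,\qquad y=x+\Delta,\qquad x'=y/|y|.$$
Then $y\perp u$, $\Delta\perp x$ and $|\Delta|=O(|a|)$.

The remaining expectations are restricted to $\mathcal G$, which is invariant under $a\mapsto-a$. For bounded deterministic $M$,
$$\mathbb E\langle\Delta,M\Delta\rangle=\frac1n\Big[\frac1n\operatorname{tr}(F^2M)+o(1)\Big].\tag{8}$$
The variable $\langle w,\Delta\rangle$ is odd in $a$, and its second moment is $O(n^{-2})$.

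For the energy, Taylor's formula gives
$$G(x')=e+\langle w,\Delta\rangle+\tfrac12\langle\Delta,A\Delta\rangle+O(|a|^3).$$
Multiply by $\sqrt{n/(n-1)}$ and use (8) and (R2). This proves (6).

For the gradient, put $m=\int(\lambda-pe)f\,d\mu$ and
$$R=\nabla G(y)-pe\,y+am\,u.$$
By homogeneity, $w'$ equals $\sqrt{n/(n-1)}\,|y|^{1-p}$ times the projection of $R$ orthogonal to $y$ and $u$. Since $|y|\ge1$, we have $(n-1)|w'|^2\le n|R|^2$.

Euler's identity gives $\nabla^2G(x)\Delta=W\Delta+(p-1)\langle w,\Delta\rangle x$. With $Z=A\Delta+am\,u$, it follows that
$$R=w+Z+(p-1)\langle w,\Delta\rangle x+\tfrac12\nabla^3G(x)[\Delta,\Delta,\cdot]+O(|a|^3).$$
Since $w\perp x$ and $\langle Z,x\rangle=a^2m$,
$$|R|^2=|w|^2+2\langle w,Z\rangle+|Z|^2+(p-1)^2\langle w,\Delta\rangle^2+\nabla^3G(x)[w,\Delta,\Delta]+O(|a|^3).$$

We take expectations term by term.

- The term $\langle w,Z\rangle$ is odd in $a$, so its mean is zero.
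- We have $Z=-a(D^{-1}AF-m)v+O(a^2)$. Hence $n\,\mathbb E|Z|^2=\int((\lambda-pe)f-m)^2d\mu+o(1)=\rho(f,e)+o(1)$.
- The term containing $\nabla^3G$ has mean $o(1)/n$, by (8) and Lemma 2 with $g=f^2$.
- The term $\langle w,\Delta\rangle^2$ and the remainder have mean $O(n^{-3/2})$.

This proves (7). ∎

### 3.2 Energies on either side of the threshold

We now choose $f$ so that the energy follows $\Phi_t$ and little gradient is created. A *schedule* is a piecewise constant map $t\mapsto f_t$, with finitely many pieces, into the polynomials of $\mu$-mean one.

**Lemma 4.** *Fix $T,\delta>0$. There is a finite set of schedules with the following property. For each $e_0\in[0,K]$, one of them makes the solution of $\dot e=b(f_t,e)$, $e(0)=e_0$, satisfy*
$$\sup_{t\le T}|e(t)-\Phi_t(e_0)|<\delta,\qquad \sup_{t\le T}\rho(f_t,e(t))<\delta.$$

*Proof.* A schedule that works for $e_0$ works in a neighbourhood of $e_0$, so by compactness we may fix $e_0$. The functions $b$ and $\rho$ are continuous in $f\in L^2(\mu)$, the equation is affine in $e$, and polynomials are dense. It therefore suffices to find a continuous path $t\mapsto f_t$ of mean-one functions in $L^2(\mu)$.

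*Suppose $e_0<E_\infty$.* Put $\ell=\lambda-pe_0$. The density of $\mu$ is positive and continuous near $\ell=0$. For small $h$, choose $h'\in(0,2h]$ such that $\int_{-h\le\ell\le h'}\ell\,d\mu=0$. Let $f_0$ be the indicator of this interval, normalised to mean one. Then
$$\int\ell f_0^2\,d\mu=0,\qquad\int\ell^2f_0^2\,d\mu=O(h).$$
Let $f_1$ have mean zero and support in $\{-2h\le\ell<-h\}$, and scale it so that $\int\ell f_1^2\,d\mu=-e_0$. Then $\int\ell^2f_1^2\,d\mu\le2he_0$. The constant choice $f=f_0+f_1$ has $b(f,e_0)=0$ and $\rho(f,e_0)=O(h)$.

*Suppose $e_0\ge E_\infty$.* For $\theta\in(0,1)$ put
$$e_\theta=\frac Lp\Big(\theta+\frac1\theta\Big),\qquad f^\theta(\lambda)=\frac{L/\theta}{pe_\theta-\lambda}.$$
The Stieltjes transform of $\mu$ at $pe_\theta$ is $\theta/L$. This identity and its derivative give $\int f^\theta d\mu=1$ and $\int(f^\theta)^2d\mu=1/(1-\theta^2)$. Also
$$(\lambda-pe)f^\theta=-L/\theta+p(e_\theta-e)f^\theta.$$
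Consequently
$$b(f^\theta,e)=\frac12\Big[e-\frac L\theta+\frac{p(e_\theta-e)}{1-\theta^2}\Big],\qquad \rho(f^\theta,e)\le\frac{p^2(e_\theta-e)^2}{1-\theta^2}.\tag{9}$$

Fix $\theta_1$ close to one. While $\Phi_t(e_0)\ge e_{\theta_1}$, use $\theta=\theta(\Phi_t(e_0))$. By (4) and (9), $e(t)=\Phi_t(e_0)$ and $\rho=0$ during this time.

Afterwards use $\theta=\theta_1$. If $e_0<e_{\theta_1}$, do so from the start. The difference $d=e_{\theta_1}-e$ is initially $O((1-\theta_1)^2)$ and obeys
$$2\dot d=\frac L{\theta_1}-e_{\theta_1}-\Big(\frac p{1-\theta_1^2}-1\Big)d.$$
Thus $d=O(1-\theta_1)$ at all later times. Both $|e(t)-\Phi_t(e_0)|$ and $\rho$ are then $O(1-\theta_1)$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $T=\log(1/s_0)$ and $\delta=\min(\eta/2,\,s_0\eta^2/12)$. This fixes finitely many polynomials before $\nu$ and $N$ are chosen. Take the schedule for $e_0=H(x)$.

Given $V_N,\dots,V_n$, the space $V_{n-1}$ is a uniform hyperplane of $V_n$. Starting from $x_N=x$, define $x_{n-1}$ by Lemma 3 with $f=f_{t_n}$. Stop at $n_0$, or at the first $G_n$ that is not $\nu$-regular. With probability $1-o(1)$, all steps are shorter than $\eta$.

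Put $e_n=G_n(x_n)$. By (6), the martingale part of $e_n$ has total variance $O(1/N)$. Its drift is an Euler step of $\dot e=b(f_t,e)$, up to an error $o(1)/n$. The inequalities of Doob and Grönwall give $\max_n|e_n-e(t_n)|=o(1)$ with probability $1-o(1)$, up to the stopping time. On this event the required energy estimate holds, and $\rho(f_{t_n},e_n)\le2\delta$ throughout.

Stop also if this last inequality fails. By (7),
$$n|w_n(x_n)|^2+3\delta n$$
is then a nonnegative supermartingale as $n$ decreases. Its initial value is $3\delta N$. The probability that $|w_n(x_n)|$ ever exceeds $\eta$ is therefore at most $3\delta/(s_0\eta^2)\le1/4$. The total failure probability is at most $1/4+o(1)$. ∎

## 4 The size of the lists and its interpretation in terms of $\Sigma$

In this section $C$ depends only on $p$. We assume that $\gamma$ is small, $\nu\le\gamma^2$, $0<r\le\gamma^5$, and $n$ is large in terms of $\gamma$. All estimates are uniform in $r$.

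The map $\psi_z$ is 1-Lipschitz. For $|\xi|\le1$, (R1) gives
$$|w(\psi_z(\xi))-w(z)-A(z)\xi|\le C|\xi|\big(|\xi|+|w(z)|\big).\tag{10}$$

**Lemma 5 (branching).** *Let $G_n$ be $\nu$-regular. Each $z$ produces at most $(C/\gamma^3)^{C\gamma n}$ candidates. If $x\in V_n$ is a unit vector with $|x-z|\le r$ and $|w(x)|\le r^2$, then one candidate $z'$ satisfies*
$$|z'-x|\le2\gamma^3r,\qquad |w(z')|\le2\gamma^4r.$$

*Proof.* The density of $\mu$ is bounded, so (R2) and interlacing give $\operatorname{rank}\Pi\le C\gamma n$. This bounds the size of the net.

Write $x=\psi_z(\xi)$ with $|\xi|\le2r$, and put $A=A(z)$. Since $|w(z)|\le Cr$, (10) gives $|w(z)+A\xi|\le Cr^2$. Hence $|A((1-\Pi)\xi-\xi_0)|\le Cr^2$.

Choose $\xi_1$ in the net within $\gamma^3r$ of $\Pi\xi$, and put $\xi'=\xi_0+\xi_1$. Then
$$|\xi'-\xi|\le\gamma^3r+Cr^2/\gamma,\qquad |w(z)+A\xi'|\le\gamma^4r+Cr^2.$$
Both claims follow for $z'=\psi_z(\xi')$, by (10) and $r\le\gamma^5$. ∎

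**Lemma 6 (selection).** *Let $G$ be the Gaussian model in dimension $n$, and let $0\le e\le E_0$. Let $M$ be the least number of balls of radius $2\gamma^2r$ covering*
$$S=\{z:\ |z|=1,\ |w(z)|\le2\gamma^4r,\ G(z)\ge e-\gamma\}.$$
*Then $\mathbb E[M\,\mathbf 1\{G\text{ is }\nu\text{-regular}\}]\le\exp\big(n(\Sigma(e)+C\gamma)\big)$.*

*Proof.* Suppose $G$ is regular. Take a maximal subset of $S$ whose points are more than $2\gamma^2r$ apart. It has at least $M$ elements. For each element $z$, put $\tilde A=\max(|A(z)|,\gamma)$ in the sense of functional calculus, and define
$$\mathcal E_z=\{\psi_z(\xi):|\tilde A\xi|\le\gamma^3r\}.$$
These sets are disjoint, because each lies within $\gamma^2r$ of its centre. By (10) and (R1), they are contained in
$$S'=\{x:\ |x|=1,\ |w(x)|\le(1+3\gamma)\gamma^3r,\ e-2\gamma\le G(x)\le K\}.$$

Let $\mathsf v$ be the volume of a ball of radius $\gamma^3r$ in $\mathbb R^{n-1}$. The Jacobian of $\psi_z$ is $(1+|\xi|^2)^{-n/2}$, so the area of $\mathcal E_z$ is at least $\exp(-\gamma n)\,\mathsf v/\det\tilde A$.

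The function $\log\max(|\cdot|,\gamma)$ is $1/\gamma$-Lipschitz, $\mu$ has bounded density, and $\Omega$ is Lipschitz. Thus (R2) and interlacing give
$$\frac1n\log\det\tilde A\le\Omega(G(x))+C\gamma\qquad\text{for all }x\in\mathcal E_z.$$
Summing over $z$,
$$M\le\frac{\exp(C\gamma n)}{\mathsf v}\int_{S'}\exp\big(n\Omega(G(x))\big)\,dx.$$

We take the expectation of the right side without the regularity restriction. At fixed $x$, the gradient is independent of $G(x)$, and its density is at most $(n/2\pi p)^{(n-1)/2}$. The gradient condition in $S'$ therefore has probability at most
$$(1+3\gamma)^{n}\,\mathsf v\,(n/2\pi p)^{(n-1)/2}.$$
The factor $\mathsf v$ cancels, and with it all dependence on $r$. The area of the sphere times $(n/2\pi p)^{(n-1)/2}$ is $\exp(\frac n2(1-\log p)+o(n))$. Integrating over $G(x)\sim N(0,1/n)$ and using (1) leaves
$$\exp\Big(n\Big[\sup_{u\ge e-2\gamma}\Sigma(u)+C\gamma\Big]\Big).$$
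The supremum is at most $\Sigma(e)+C\gamma$. ∎

**Lemma 7 (thinning).** *Suppose there are at most $p^N$ selected candidates, covered by $M$ balls of radius $2\gamma^2r$. With probability at least $1-2e^{-N/2}$ over $\Gamma$, thinning leaves at most $9^kM$ points, and every selected candidate is within $r/4$ of one of them.*

*Proof.* Two points at distance greater than $r/4$ fall in the same cube with probability at most $(4\gamma)^k$. For small $\gamma$ we have $p^{2N}(4\gamma)^k\le e^{-N}$. This proves the second claim.

With probability at least $1-e^{-N/2}$, $\|\Gamma\|\le3\sqrt N$. Measured in units of $\gamma r$, each covering ball is then mapped into a ball of radius $6\gamma\sqrt N\le\sqrt k$. The cubes that meet this image lie in a ball of radius $2\sqrt k$, whose volume is less than $9^k$. ∎

**Proof of Theorem 1(a).** Choose $\nu\le\gamma^2$ as in Theorem 2, with $s_0=\gamma$ and $\eta=r_0^2$. There are polynomially many rounds. By Lemma 1, all the polynomials $G_n$ used in all passes are $\nu$-regular outside an event of exponentially small probability.

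*The exponent.* We first show that
$$\max_{t\ge0}\ \exp(-t)\,\Sigma(\Phi_t(E))=\kappa(E).\tag{11}$$
This is immediate for $E\le E_\infty$. Above the threshold, (4) is equivalent to
$$dt=\frac{1-(p-1)Y}{(p-1)Y(1-Y)}\,dY.$$
With $s=\exp(-t)$, the quantity $s^{p-1}Y(1-Y)^{p-2}$ is therefore conserved. The flow reaches the threshold at $s=s(E)$.

Before that time, $\Sigma'(e)=-(p-1-\theta^2)/(L\theta)$, and so
$$\frac{d\Sigma}{dt}=\frac{(p-1-\theta^2)^2}{2p\,\theta^2}\ge\frac{(p-2)^2}{2p}\ge\Sigma_\infty\ge\Sigma.$$
The middle inequality follows from $\log(p-1)\le p-2$. Thus $s\Sigma$ increases until the threshold is reached and decreases afterwards. This proves (11).

*The cost.* By Lemma 6, Markov's inequality and (11), the selected candidates of every round are covered by $e^{N(\kappa(E)+C\gamma)}$ balls of radius $2\gamma^2r$, outside an exponentially small event. The initial net has at most $(C/\gamma^5)^{n_0}$ points.

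By induction, using Lemmas 5 and 7, every list and every set of candidates has size at most $e^{N(\kappa(E)+\varepsilon_\gamma)}$, where $\varepsilon_\gamma\to0$ as $\gamma\to0$. For small $\gamma$ this is less than $p^N$, as Lemma 7 requires. The branching factors do not accumulate, since the covering bound does not depend on the preceding list. Each candidate costs a polynomial number of operations, sorting included.

*Completeness.* Condition on $H$ and fix a stationary point $x$ with $H(x)\ge E$. By Theorem 2, the probability that all $N^2$ flags give regular polynomials but none carries a chain for $x$ is at most $2^{-N^2}$. The expected number of stationary points is at most $C^N$ [3]. Outside an exponentially small event, every such $x$ therefore has a chain in some pass.

Consider that pass. The point $x_{n_0}$ is within $r_0/2$ of the initial list. Suppose that $x_{n-1}$ is within $r_0/2$ of the list at level $n-1$. Then $x_n$ is within $r_0$ of that list, and $|w_n(x_n)|\le r_0^2$.

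Lemma 5 supplies a candidate within $2\gamma^3r_0$ of $x_n$ that passes the gradient test. It also passes the energy test, because
$$G_n(x_n)\ge\Phi_{t_n}(H(x))-r_0^2\ge\Phi_{t_n}(E)-r_0^2.$$
After thinning, $x_n$ is within $2\gamma^3r_0+r_0/4\le r_0/2$ of the new list.

The same argument applies to $x$ itself in the rounds $(N,2^{-j}r_0)$. Put $\sigma=e^{-N^2}$. At the end, every required point is within $\sigma^4$ of an element of a final list, and every such element has $|w|\le\sigma^4$.

*Cleaning.* Call a stationary point exceptional if $A$ has an eigenvalue in $[-\sigma,\sigma]$ or if $|H-E|\le\sigma$. By the Kac–Rice formula, the expected number of exceptional points with $\|A\|\le C$ is at most
$$C^N\,\mathbb E\big[|\det A|\,\mathbf 1\{\text{exceptional},\ \|A\|\le C\}\big]\le C^N\sigma,$$
with a larger $C$ on the right. We may therefore assume that there are none. By (10), distinct stationary points are then at least $\sigma/C$ apart.

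Merge the final lists, and retain the points $z$ with $\|A(z)^{-1}\|\le2/\sigma$ and $H(z)\ge E$. Every required point keeps a representative. Conversely, by the Newton–Kantorovich theorem, Newton's method converges from each retained $z$ to a stationary point within $C\sigma^3$ of it. That point has $H\ge E$, and its index is that of $A(z)$.

Finally, sort the retained points by their scalar product with a fresh Gaussian vector. Outside an exponentially small event, representatives of the same point give values differing by at most $CN\sigma^3$, while representatives of distinct points give values differing by at least $\sigma^2$. This identifies the duplicates. Taking $\gamma$ small completes the proof. ∎

**Proof of Theorem 1(b).** Let $\mathrm{Crt}(E)$ be the number of stationary points with $H\ge E$. For $0\le E<E_0$, it is proved in [3, Theorem 2.8] and [4, Theorem 3] that
$$\frac1N\log\mathbb E\,\mathrm{Crt}(E)\to\Sigma(E),\qquad\frac1N\log\mathbb E\,\mathrm{Crt}(E)^2\to2\Sigma(E).$$
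By the Paley–Zygmund inequality, $\mathrm{Crt}(E)\ge e^{N(\Sigma(E)-\varepsilon/2)}$ with probability $e^{-o(N)}$. On this event, $e^{N(\Sigma(E)-\varepsilon)}$ operations do not suffice to write the list. ∎

**Proof of the Corollary.** By (R2) and Lemma 1, for each $\delta>0$ all local maxima have $H\ge E_\infty-\delta$ outside an exponentially small event. Apply Theorem 1 at this energy with $\delta$ small, and keep the points with negative definite Hessian. This gives the algorithm in item 1.

For the lower bound, take $E\in(E_\infty,E_0)$ close to $E_\infty$. Then $\mathrm{Crt}(E)/\mathbb E\,\mathrm{Crt}(E)\to1$ in probability [4, Corollary 2]. With probability tending to one, at most $e^{N(\Sigma(E)-c)}$ of these points are not local maxima, for some $c>0$ [3, Theorems 2.5 and 2.15]. So there are at least $e^{N(\Sigma_\infty-\varepsilon/2)}$ states.

For item 2, apply Theorem 1 to $H$ and $-H$ with $E=0$. For item 3, take $E$ slightly below $E_0$. Gaussian concentration gives $\max H\ge E$ outside an exponentially small event. ∎

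## 5 Conclusions and future program

In the pure spherical model, the complexity measures both the number of states and the cost of finding all of them. For $p=3$ we have $Y(E_0)\approx0.354993$ and $s(E_0)\approx0.9570$. The exponents are as follows.

| Task | Exponent | Optimal? |
|---|---|---|
| Following all complex solutions | $\log2\approx0.69315$ | — |
| Listing all stationary points | $\frac12\log2\approx0.34657$ | yes, in the sense of Theorem 1(b) |
| Listing all states | $\frac12\log2-\frac13\approx0.01324$ | yes |
| Producing a list containing the ground state | $\approx0.01267$ | not claimed |

Baviera and Virasoro read the equality of the cluster and state complexities as a sign that both count zero-temperature solutions. On that reading, the nodes of their hidden tree are stationary points of $H$, and the search lists them all. Our proofs do not depend on this interpretation.

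Their pessimism about the ground state remains partly justified. The search follows it back to a threshold state of a section of dimension $s(E_0)N$, and it covers the threshold states of that section. For $p=3$, their formula gives about $e^{0.0093N}$ clusters at the level $y_1\approx0.41$ where they locate the ground state. We do not reach that exponent, and for $E>E_\infty$ we have no lower bound that matches $\kappa(E)$.

The results are asymptotic. The memory used has the same exponential order as the time, and we make no claim for moderate $N$. Mixtures of different $p$ are also left open, since Lemma 3 uses homogeneity to return to the unit sphere without creating a gradient.
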